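# Adaptive Confidence Bands for the Realized Intensity of a Stationary Cox Process

Claude

*Autonomous unpublished manuscript*

A confidence band that is valid for every Poisson intensity of Hölder smoothness $s$ cannot shrink at a faster rate when the intensity is smoother. We show that stationarity can remove this obstacle. Let the intensity be $l\mu$, where $l\to\infty$ and $\mu$ is a stationary process with paths in a known Hölder ball of order $s$ and with otherwise arbitrary law. A single record of length $T=l^\tau$ is observed. We construct a band for the realized path, bias included, on a unit interval fixed in advance and not at the very edge of the record. Its unconditional simultaneous coverage is guaranteed in finite samples. For each smoothness $\beta>s$ up to a chosen limit, its expected width is minimax up to a logarithmic factor. Adaptation at the usual rate $(l^{-1}\log l)^{\beta/(2\beta+1)}$ is achieved when $\tau$ exceeds an explicit threshold, and is impossible below it. The threshold is always less than $3/(2s)$, and is not monotone in $\beta$. No self-similarity, mixing, or ergodicity is assumed.

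KEY WORDS: Adaptation; Bias; Doubly stochastic Poisson process; Honest confidence band; Moment matching.

## 1. INTRODUCTION

Kernel estimation of a point process intensity was studied by Diggle (1985) and Diggle and Marron (1988), who regarded the intensity as a realization of a stationary process. Cowling, Hall, and Phillips (1996) supplied bootstrap confidence bands. They set this "Cox process view" aside, on the ground that a region for the average intensity is of little interest, and treated the intensity as fixed. Their bands cover the mean of the estimator. To cover the intensity itself they must be undersmoothed or corrected for bias, and either step presumes that the smoothness is known.

That difficulty has since been found to be fundamental. Low (1997) and Genovese and Wasserman (2008) showed, in closely related models, that a region valid over a class of rough functions must be wide even at the smoothest members of the class. One remedy is to exclude awkward functions, by self-similarity or separation conditions (Bull 2012; Chernozhukov, Chetverikov, and Kato 2014; Giné and Nickl 2010; Hoffmann and Nickl 2011; Patschkowski and Rohde 2019; Picard and Tribouley 2000) or by shape constraints (Dümbgen 2003). Another is to give up simultaneity, asking for coverage at most points (Cai, Low, and Ma 2014; Hall and Horowitz 2013; Wahba 1983) or in an integrated norm (Carpentier 2013; Robins and van der Vaart 2006).

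Here we show that the Cox process view offers a third remedy. Our target is the realized intensity on one unit interval, say one day of a long record. Coverage is simultaneous over that day, and the probability averages over the intensity as well as the points. Bands fail to adapt because a narrow spike may lie hidden in the noise. Under stationarity, a spike that is likely to occur today must occur on many other days too, and spikes that cannot be seen individually may be detected collectively. We determine how long the record must be for this to work, and what can be achieved when it is shorter.

The closest precedent is the work of Armstrong, Kolesár, and Plagborg-Møller (2022), who used second and fourth moments of bias across many units to obtain empirical Bayes intervals for scalar parameters. Golovkine, Klutchnikoff, and Patilea (2022) learned smoothness from many curves for the purpose of point estimation. A simultaneous band must guard against one bad location among a growing number, and our construction uses moments of unbounded order. Unbiased estimation of even powers, and lower bounds from priors with matching moments, are ideas that we take from Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011). Comparing one day with the others is in the spirit of conformal prediction (Vovk, Gammerman, and Shafer 2005), although we do not have exchangeability. To our knowledge, the rates and thresholds obtained here are new.

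Section 2 defines the band and describes its width. Section 3 evaluates the thresholds in examples. Section 4 states the theorems, which are proved in the Appendix.

## 2. METHODOLOGY

### 2.1 Summary

The model is given in Section 2.2. In Section 2.3 the intensity is decomposed into resolution levels. Section 2.4 uses the whole record to bound the size of each level on the interval of interest, and Section 2.5 assembles the band. Its width is discussed in Section 2.6.

### 2.2 Model

For $\beta>0$ and $k=\lceil\beta\rceil-1$, put
$$\|f\|_\beta=\max\Big\{\max_{0\le i\le k}\sup|f^{(i)}|,\ \sup_{0<|x-y|\le1}\frac{|f^{(k)}(x)-f^{(k)}(y)|}{|x-y|^{\beta-k}}\Big\}.$$
Let $\mathcal H_\beta$ be the set of functions $f\ge0$ on $\mathbb R$ with $\|f\|_\beta\le B$. Let $\mathcal P_\beta$ be the set of laws of strictly stationary processes with paths in $\mathcal H_\beta$. Both classes decrease as $\beta$ increases.

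Conditional on $\mu$, the points $X_i$ form a Poisson process with intensity $\lambda=l\mu$. They are observed on an interval $\mathcal R$ of length $T$ that contains $\mathcal I=[0,1]$. The scale $l\ge3$, the radius $B$, and a minimal smoothness $s>0$ are known. We state everything for $\mu$; multiplication by $l$ gives a band for $\lambda$.

A band $\mathcal B$ is *honest* over a class of laws, with level $\alpha\in(\frac12,1)$, if
$$P\{(x,\mu(x))\in\mathcal B\text{ for all }x\in\mathcal I\}\ge\alpha \tag{1}$$
for every law in the class. Its *width* is the supremum over $\mathcal I$ of its vertical extent. We seek a band that is honest over $\mathcal P_s$ and, over each $\mathcal P_\beta$, has expected width of order
$$e_\beta=(l^{-1}\log l)^{\beta/(2\beta+1)}.$$

If (1) were required conditional on every path in $\mathcal H_s$, Low's argument would rule this out for all $T$. Indeed, a constant cannot be reliably distinguished from the same constant plus one bump of length $l^{-1/(2s+1)}$ and height a small multiple of $l^{-s/(2s+1)}$.

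### 2.3 Estimates of Coefficients

Choose an upper limit $\bar\beta>s$. Let $\phi$ and $\psi$ be a continuous, compactly supported orthonormal scaling function and wavelet, with $\psi$ orthogonal to polynomials of degree less than $\lceil\bar\beta\rceil$ (Daubechies 1992). Take an integer $D$ such that both are supported in $[0,D]$ and bounded in absolute value by $D$. To avoid edge effects, assume that
$$[-D,D+1]\subseteq\mathcal R,\qquad T\ge4D+4. \tag{2}$$
The position of $\mathcal I$ in the record is otherwise arbitrary.

For $j\ge0$ put $M_j=2^j$ and $\psi_{jk}(x)=\psi(M_jx-k)$. Put $M_{-1}=1$ and $\psi_{-1,k}(x)=\phi(x-k)$. By the support of $\psi_{jk}$ we mean $[k/M_j,(k+D)/M_j]$. For continuous $\mu$ we have, pointwise,
$$\mu=\sum_{j\ge-1}\sum_k\theta_{jk}\psi_{jk},\qquad \theta_{jk}=M_j\int\psi_{jk}\,\mu,\qquad \sum_k|\psi_{jk}|\le D^2 .$$
If $0\le\mu\le B$, then $|\theta_{jk}|\le D^2B$. If $j\ge0$, $\beta\le\bar\beta$, and $\|\mu\|_\beta\le B$ on the support of $\psi_{jk}$, then Taylor expansion gives
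$$|\theta_{jk}|\le C_0M_j^{-\beta},\qquad C_0=2BD^{2+\bar\beta}. \tag{3}$$
Write $b_j=C_0M_j^{-s}$ for the bound that is known in advance.

Let $L=\log l$, $J=\lceil(2s)^{-1}\log_2l\rceil$, and $\omega=(1-\alpha)/3$. Let $\mathcal K_j$ be the set of $k$ for which the support of $\psi_{jk}$ lies in $\mathcal R$, so that $\#\mathcal K_j\le TM_j$. For $j\le J$ and $k\in\mathcal K_j$, estimate $\theta_{jk}$ by
$$\hat\theta_{jk}=l^{-1}M_j\sum_i\psi_{jk}(X_i).$$
Its conditional variance is at most $\sigma_j^2=BM_j/l$. Our allowance for its error is
$$a_j=\sigma_j(2y)^{1/2}+\frac{DM_jy}{3l},\qquad y=\log\Big(2l\omega^{-1}\sum_{j=-1}^J\#\mathcal K_j\Big).$$

### 2.4 Bounds for Bias

For $0\le j\le J$ and $q=2,4,\dots,2\lceil L\rceil$, the sum $S_{jq}=\sum_{k\in\mathcal K_j}\theta_{jk}^q$ has the conditionally unbiased estimator
$$\hat S_{jq}=(M_j/l)^q\sum_{k\in\mathcal K_j}\ \sum_{i_1,\dots,i_q\ \rm distinct}\psi_{jk}(X_{i_1})\cdots\psi_{jk}(X_{i_q}).$$
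This is a weighted count of $q$-fold near coincidences in the record. The inner sum is $q!$ times an elementary symmetric polynomial, and so may be computed recursively. Define
$$\hat m_j=\min\Big(D^2B,\ a_j+\max_{k\in\mathcal K_j}|\hat\theta_{jk}|\Big)$$
and
$$U_{jq}=\Big[\frac{\Gamma}{T}\Big\{|\hat S_{jq}|+(TM_j)^{1/2}(\hat m_j+q^{1/2}\sigma_j)^q\Big\}\Big]^{1/q}. \tag{4}$$
Here $\Gamma=12(D+2)D^{1/2}G^{3/2}F$, where
$$G=(J+1)\lceil L\rceil/\omega,\qquad F=1+\max_{j,q}\log\{1+TM_j(D^2B/\sigma_j)^q\}.$$
Under stationarity, $U_{jq}$ is an upper confidence bound for all the coefficients at level $j$ that affect $\mathcal I$. It can be far smaller than the standard error of any one of them.

### 2.5 Confidence Band

Put $u_j=\min(b_j,\min_qU_{jq})$ for $0\le j\le J$, and $u_{-1}=\infty$. Estimating level $j$ incurs an error of at most $a_j$ in each coefficient, whereas omitting it incurs at most $u_j$. We choose the smaller, and set
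$$\hat\mu=\sum_{j\le J:\ a_j\le u_j}\ \sum_{k\in\mathcal K_j}\hat\theta_{jk}\psi_{jk},\qquad \hat w=D^2\Big\{\sum_{j=-1}^J\min(a_j,u_j)+\sum_{j>J}b_j\Big\}.$$
The band is
$$\hat{\mathcal B}=\{(x,z):|z-\hat\mu(x)|\le\hat w\}. \tag{5}$$
It requires neither a bandwidth nor an estimate of $\beta$.

### 2.6 Length of Record

Let $T=l^\tau$ and $\beta>s$. Let $p$ be the least even integer with $p\ge1/(\beta-s)$, and put $\gamma=\beta-1/p$, so that $s\le\gamma<\beta$. Define
$$\rho_1=\frac{s(\tau+p)}{2ps+p+1},\qquad \rho_2=\frac{\gamma(\tau+p+2)}{2(p+2)\gamma+p+3},$$
$$\rho=\max\Big\{\frac{s}{2s+1},\ \min\Big(\rho_1,\rho_2,\frac{\beta}{2\beta+1}\Big)\Big\}. \tag{6}$$
We show in Section 4 that, among bands honest over $\mathcal P_s$, the best width over $\mathcal P_\beta$ is $l^{-\rho}$ up to logarithmic factors. The exponent equals $\beta/(2\beta+1)$ precisely when $\tau\ge\tau^*$, where
$$\tau^*=\frac1{2\beta+1}\Big[1+\max\Big\{\frac{(p+1)(\beta-s)}s,\ \frac{p+3}{p\beta-1}\Big\}\Big]. \tag{7}$$

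These formulas have the following informal explanation. Suppose that each unit interval contains one spike of height $\delta$ and length $1/M$. The spikes contribute about $\delta^q/M$ to the $q$th moment of the coefficients at that resolution. A smooth path may contribute $M^{-q\beta}$, and the sampling error is about $(M/l)^{q/2}(TM)^{-1/2}$. Thus low moments can be imitated by a smooth path, while high moments are lost in the noise. Odd moments are useless, because the spikes may have random signs. The exponent $\rho_1$ comes from the narrowest spikes allowed in $\mathcal H_s$. The exponent $\rho_2$ comes from the narrowest spikes whose $p$th moment can still be imitated.

## 3. NUMERICAL RESULTS

The figures in this section are exact evaluations of (6) and (7); we have not conducted simulations.

Suppose that the intensity is known only to be Lipschitz, so that $s=1$, but in fact has two bounded derivatives. Then $p=2$, and
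$$\rho=\begin{cases}1/3,&\tau\le1/3,\\ (\tau+2)/7,&1/3\le\tau\le4/5,\\ 2/5,&\tau\ge4/5.\end{cases}$$
A record shorter than $l^{1/3}$ does not improve on the exponent available for fixed intensities. Once $\tau>4/5$, the width is of the same order as if the second derivative had been known to exist.

*Table 1. Threshold for Adaptation When $s=1$*

| $\beta$ | $\downarrow1$ | 5/4 | 4/3 | 3/2 | 2 | 3 | $\uparrow\infty$ |
|---|---|---|---|---|---|---|---|
| $p$ | $\infty$ | 4 | 4 | 2 | 2 | 2 | 2 |
| $\tau^*$ | 2/3 | 11/14 | 8/11 | 7/8 | 4/5 | 1 | 3/2 |

Table 1 shows two further features. First, adapting over even a very short range of smoothness requires a long record; in general, $\tau^*\to(s+1)/\{s(2s+1)\}$ as $\beta\downarrow s$. Second, the threshold is not monotone. Adapting to $\beta=3/2$ requires a longer record than adapting to $\beta=2$.

## 4. THEORY

Our first result concerns coverage, and is not asymptotic. For integer $i$, call $[i,i+1]$ an *interior window* if $[i-D,i+1+D]\subseteq\mathcal R$.

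**Theorem 4.1.** Assume (2).

(a) Let $\mu$ be strictly stationary, with continuous paths satisfying $0\le\mu\le B$. Then
$$P\Big\{\|\mu\|_s\le B\text{ on }[-D,D+1],\ \text{ and }\ \sup_{\mathcal I}|\hat\mu-\mu|>\hat w\Big\}\le1-\alpha .$$
In particular, $\hat{\mathcal B}$ is honest over $\mathcal P_s$.

(b) Let $\mu$ be any fixed function in $\mathcal H_s$. With probability at least $\alpha$, the proportion of interior windows throughout which $\hat{\mathcal B}$ contains $\mu$ is at least $\alpha$.

Part (b) interprets the band in the setting of Cowling et al. (1996), where the intensity is not random: on most days the band is correct all day.

In the remaining results, $T=l^\tau$ for a fixed $\tau>0$, condition (2) holds, and $l$ is sufficiently large. Positive constants $C$ and $c$ may depend on $s,\beta,\bar\beta,B,\alpha,\tau$, and the wavelet, but not on $l$.

**Theorem 4.2.** We always have $\hat w\le Ce_s$. If $s<\beta\le\bar\beta$, then
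$$\sup_{\mu\in\mathcal H_\beta}E(\hat w\mid\mu)\le C\,l^{-\rho}(\log l)^4. \tag{8}$$
If in addition $\tau>\tau^*$, then
$$\sup_{\mu\in\mathcal H_\beta}E(\hat w\mid\mu)\le Ce_\beta. \tag{9}$$

The next theorem shows that the exponent in (8) and the rate in (9) cannot be improved. This remains so if the band is designed for a single $\beta$, and if $\mu$ is known to be 1-dependent; that is, independent on sets more than unit distance apart.

**Theorem 4.3.** Let $\beta>s$, and let $\mathcal B$ be any band that is honest over the 1-dependent members of $\mathcal P_s$. Then, under some 1-dependent member of $\mathcal P_\beta$, the expected width of $\mathcal B$ is at least $c\max(l^{-\rho},e_\beta)$.

Together these results locate both thresholds.

**Corollary 4.4.** Let $s<\beta\le\bar\beta$. Let $W$ be the infimum, over bands honest over $\mathcal P_s$, of the largest expected width over $\mathcal P_\beta$. Then $W=l^{-\rho+o(1)}$, and the following hold.

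(a) We have $\rho>s/(2s+1)$ if and only if $\tau>1/(2s+1)$.

(b) If $\tau<\tau^*$, then $W/e_\beta$ diverges at a polynomial rate. If $\tau>\tau^*$, then $W$ is of exact order $e_\beta$.

(c) If $\tau\ge3/(2s)$, then the single band (5) attains the order $e_\beta$ for every $\beta\in[s,\bar\beta]$. No smaller $\tau$ permits this for all $\bar\beta$.

At $\tau=\tau^*$ our results determine $W$ only up to a logarithmic factor.

## 5. CONCLUSIONS

The Cox process view has a definite role in confidence region problems. For a fixed intensity, the allowance for bias in a band is dictated by the smoothness that one is prepared to assume. For a stationary intensity and a sufficiently long record, it can be learned from the data, to the order that would be attainable if the smoothness were known.

Some limitations should be noted. The bounds $s$ and $B$ must be supplied. The interval must be chosen without reference to the data, and coverage on that particular interval is unconditional. The constants in (4) were chosen for ease of proof and are very conservative. Calibrating them, perhaps by resampling, would be necessary for routine use.

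## APPENDIX: PROOFS

### A.1 A Consequence of Stationarity

**Lemma A.1.** Let $(Y_i)$ be a stationary sequence of nonnegative variables, and let $a>0$. Then
$$E\Big(\frac{Y_0}{a+Y_{-n}+\dots+Y_0}\Big)\le\frac1{n+1}E\log\Big(1+\frac{Y_{-n}+\dots+Y_0}a\Big).$$
The same holds with $Y_0+\dots+Y_n$ in place of $Y_{-n}+\dots+Y_0$.

*Proof.* Put $A_{-1}=a$ and $A_i=a+Y_0+\dots+Y_i$. For each $0\le i\le n$, the left side equals $E\{Y_i/(a+Y_{i-n}+\dots+Y_i)\}$. This is at most $E(Y_i/A_i)\le E\log(A_i/A_{i-1})$. Average over $i$ and use stationarity once more. For the second claim, reverse time. ∎

### A.2 Proof of Theorem 4.1

First condition on a path with $0\le\mu\le B$. For a Poisson process with intensity $\lambda$, Bernstein's inequality states that
$$\Big|\sum_i f(X_i)-\int f\lambda\Big|\le\Big(2y\int f^2\lambda\Big)^{1/2}+\frac y3\sup|f|$$
with probability at least $1-2e^{-y}$ (see, e.g., Reynaud-Bouret 2003). Hence the event
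$$\mathcal E_1=\{|\hat\theta_{jk}-\theta_{jk}|\le a_j\text{ for all }j\le J,\ k\in\mathcal K_j\}$$
has probability at least $1-\omega/l$. On $\mathcal E_1$ we have $\hat m_j\ge m_j$, where $m_j=\max_{k\in\mathcal K_j}|\theta_{jk}|$.

Write $\hat S_{jq}=\sum_kZ_k$. The factorial moment formula for a Poisson process gives $EZ_k=\theta_{jk}^q$. Classifying pairs of $q$-tuples by the number $i$ of points that they share, and using $i!\le q^i$, we obtain
$$EZ_k^2\le\sum_{i=0}^q\binom qi^2i!\,\sigma_j^{2i}\theta_{jk}^{2(q-i)}\le(m_j+q^{1/2}\sigma_j)^{2q}.$$
Since $Z_k$ and $Z_{k'}$ are independent when $|k-k'|\ge D$,
$$\operatorname{var}(\hat S_{jq}\mid\mu)\le2DTM_j(m_j+q^{1/2}\sigma_j)^{2q}. \tag{A.1}$$
There are $G\omega$ pairs $(j,q)$. By Chebyshev's inequality, the event $\mathcal E_2$ that
$$S_{jq}\le\hat S_{jq}+(2DGTM_j)^{1/2}(m_j+q^{1/2}\sigma_j)^q\quad\text{for all }(j,q)$$
has probability at least $1-\omega$. On $\mathcal E_1\cap\mathcal E_2$, the sum $S_{jq}+\sigma_j^q$ is at most $3(DG)^{1/2}$ times the expression in braces in (4). Therefore
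$$U_{jq}^q\ge4(D+2)GF\,(S_{jq}+\sigma_j^q)/T. \tag{A.2}$$

Fix $(j,q)$, and let $Y_i$ be the sum of $\theta_{jk}^q$ over those $k$ for which the support of $\psi_{jk}$ meets $[i,i+1]$. Each support meets at most $D+2$ windows, so
$$\sum_{i\ \rm interior}Y_i\le(D+2)S_{jq}\le(D+2)TM_j(D^2B)^q. \tag{A.3}$$
Call an interior window *good* if, for every $(j,q)$, its $Y_i$ does not exceed the right side of (A.2).

Suppose that $\mathcal E_1\cap\mathcal E_2$ occurs, that $[i,i+1]$ is good, and that $\|\mu\|_s\le B$ on $[i-D,i+1+D]$. By (3) and (A.2), every coefficient affecting this window satisfies $|\theta_{jk}|\le u_j$ if $j\le J$, and $|\theta_{jk}|\le b_j$ if $j>J$. Whether or not it is included in $\hat\mu$, a level $j\le J$ therefore contributes at most $D^2\min(a_j,u_j)$ to $|\hat\mu-\mu|$. It follows that $|\hat\mu-\mu|\le\hat w$ throughout the window.

*Part (a).* There are at least $T-2D-2\ge T/2$ interior windows, and $\mathcal I$ is one of them. Thus, for some $n$ with $n+1\ge T/4$, either the windows indexed by $-n,\dots,0$ or those indexed by $0,\dots,n$ are all interior. The sequence $(Y_i)$ is stationary, because a unit shift of $\mu$ shifts the index $k$ by the integer $M_j$.

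Apply Lemma A.1 with $a=(D+2)\sigma_j^q$. By (A.3) and the definition of $F$,
$$E\Big\{\frac{Y_0}{(D+2)(S_{jq}+\sigma_j^q)}\Big\}\le\frac{4F}T .$$
Markov's inequality and a union bound over $(j,q)$ show that $\mathcal I$ is good with probability at least $1-\omega$. The three exceptional probabilities sum to at most $3\omega=1-\alpha$.

*Part (b).* By (A.3), each pair $(j,q)$ disqualifies at most $T/(4GF)$ windows. Hence at most $\omega T/4$ interior windows fail to be good, a proportion less than $\omega$. Finally, $P(\mathcal E_1\cap\mathcal E_2)\ge\alpha$. ∎

### A.3 Proof of Theorem 4.2

Put $\tilde l=l/L$. At level $j$, write $M=M_j=\tilde l^{\,m}$ and $\nu=(M/\tilde l)^{1/2}$. Note that $y\le CL$ and $\Gamma\le CL^5$.

If $\nu\le1$, then $a_j\le C\nu$. If $\nu>1$, then $b_j\le C\nu$. Hence
$$\min(a_j,u_j)\le C\min(\nu,M^{-s}). \tag{A.4}$$
Also, $\sum_{j>J}b_j\le Cl^{-1/2}$. Summing the two geometric series in (A.4) gives $\hat w\le Ce_s$.

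*Step 1: A bound for one level.* Fix $\mu\in\mathcal H_\beta$, and let $m\ge1/(2\beta+1)$. Then $m_j\le C_0M^{-\beta}\le C_0\nu$, and $q^{1/2}\sigma_j\le C\nu$ for $q\le2\lceil L\rceil$.

We also have $E\hat m_j\le C\nu$. This is immediate if $\nu>1$. Otherwise $\hat m_j\le m_j+2a_j\le C\nu$ on $\mathcal E_1$, and the complement of $\mathcal E_1$ contributes at most $D^2B/l$.

By (3) and (A.1),
$$E|\hat S_{jq}|\le TM(C_0M^{-\beta})^q+(2DTM)^{1/2}(C\nu)^q.$$
The function $x^{1/q}$ is subadditive and concave, so (4) gives
$$EU_{jq}\le CL^{5/q}\big\{M^{1/q-\beta}+\nu(M/T)^{1/(2q)}\big\},$$
with $C$ independent of $j$ and $q$. Since $T\ge\tilde l^{\,\tau}$, for any real $v$ we have
$$EU_{jq}\le CL^{5/q}\,\tilde l^{-v}\quad\text{if}\quad(\beta-1/q)m\ge v\ \text{ and }\ m+q(m-1+2v)\le\tau. \tag{A.5}$$

*Step 2: Proof of (8).* Put $v=\min\{\rho_1,\rho_2,\beta/(2\beta+1)\}$ and $\kappa=1-2v$. The three upper bounds on $v$ are equivalent, respectively, to
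$$(p+1)v/s-p\kappa\le\tau,\qquad(p+3)v/\gamma-(p+2)\kappa\le\tau,\qquad v\le\beta\kappa. \tag{A.6}$$
If $m\le\kappa$ or $m\ge v/s$, then the right side of (A.4) is at most $C\tilde l^{-v}$.

Suppose that $\kappa<m<v/s$. Then $m>1/(2\beta+1)$ and $\beta m>v$. Let $q$ be the least positive even integer with $(\beta-1/q)m\ge v$. We claim that
$$m+q(m-\kappa)\le\tau. \tag{A.7}$$
If $q\le p$, this follows from the first inequality in (A.6). If $q>p$, put $t=q-2\ge p$. Minimality of $q$ gives $m<v/(\beta-1/t)$, so the left side of (A.7) is less than
$$\frac{(t+3)v}{\beta-1/t}-(t+2)\kappa=\kappa+(t+3)\Big(\frac v\beta-\kappa\Big)+\frac v\beta\cdot\frac{t+3}{t\beta-1}.$$
Because $v\le\beta\kappa$ and $p\beta>1$, this expression decreases in $t\ge p$. At $t=p$ it is at most $\tau$, by the second inequality in (A.6). This proves (A.7).

If $q\le2\lceil L\rceil$, then (A.5) yields $EU_{jq}\le CL^{5/2}\tilde l^{-v}$. Otherwise, the inequality $q\le2+m/\{\beta(m-\kappa)\}$ forces $m-\kappa\le C/L$, and then $\nu\le C\tilde l^{-v}$.

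There are $O(L)$ levels and $v<1/2$, so $E\hat w\le CL^{7/2}\tilde l^{-v}\le CL^4l^{-v}$. Together with $\hat w\le Ce_s$, this proves (8).

*Step 3: Proof of (9).* Now put $\kappa=1/(2\beta+1)$, so that $e_\beta=\tilde l^{-\beta\kappa}$. Write $m=\kappa+z$ and $z_0=\kappa(\beta-s)/s$. For any fixed $C_1$, (A.4) shows that the levels with $z\le C_1/L$ or $z\ge z_0$ contribute $O(e_\beta)$ in total.

Since $\tau>\tau^*$, we may choose $\eta\in(0,s)$ so small that
$$\kappa+(1+2\eta)\max\Big\{(p+1)z_0,\ \frac{\kappa(p+3)}{p(\beta-\eta)-1}\Big\}\le\tau. \tag{A.8}$$
For $C_1/L<z<z_0$, let $q$ be the least even integer with $q(\beta-\eta)z\ge m$. If $C_1$ is large enough, then $q\le2\lceil L\rceil$. Put $v=\beta\kappa+\eta z$. The first condition in (A.5) holds by the choice of $q$. For the second, note that
$$m+q(m-1+2v)\le\kappa+(1+2\eta)(q+1)z .$$
If $q\le p$, then $(q+1)z\le(p+1)z_0$. If $t=q-2\ge p$, then minimality gives $z<\kappa/\{t(\beta-\eta)-1\}$, whence
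$$(q+1)z\le\frac{\kappa(t+3)}{t(\beta-\eta)-1}\le\frac{\kappa(p+3)}{p(\beta-\eta)-1}.$$
In either case the second condition follows from (A.8).

Finally, $1/q\le\beta z/\kappa$. Thus $L^{5/q}\le(L^{5\beta/\kappa})^z\le\tilde l^{\,\eta z/2}$ for large $l$, uniformly in $z$. By (A.5),
$$EU_{jq}\le Ce_\beta\,(M/\tilde l^{\,\kappa})^{-\eta/2}.$$
The sum of these bounds over dyadic $M>\tilde l^{\,\kappa}$ is $O(e_\beta)$. ∎

### A.4 Proof of Theorem 4.3

*Step 1: A family of stationary intensities.* Let $g$ be infinitely differentiable with compact support in $(0,1)$, and satisfy $\int g=0$ and $\max g=\max|g|=1$. Let $M=M(l)\to\infty$. From a homogeneous Poisson process of rate $M$, retain those points $z_i$ that have no other point within distance $1/M$. The *cells* $[z_i,z_i+1/M]$ are disjoint. With $\mu_0=B/2$, put
$$\mu(x)=\mu_0+\sum_i\Theta_i\,g\{M(x-z_i)\},$$
where the $\Theta_i$ are independent marks with a common law $\pi$.

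This process is stationary, and it is 1-dependent when $M\ge3$. Its $k$th derivative, for $k\ge1$, is bounded by $C_kM^k\sup_i|\Theta_i|$. Hence there is a constant $c_1>0$ such that, for $a\in\{s,\beta\}$, its law lies in $\mathcal P_a$ whenever $\pi$ is supported in $[-c_1M^{-a},c_1M^{-a}]$.

The retained points have intensity $e^{-2}M$. By the law of large numbers, $\mathcal I$ contains at least $M/10$ cells with probability tending to 1. The expected number of cells meeting $\mathcal R$ is at most $2TM$. We reveal to the statistician the positions of the cells, and the data in the whole of every cell meeting $\mathcal R$. This can only make the problem easier.

*Step 2: The bound $ce_\beta$.* Take $M=(l/L)^{1/(2\beta+1)}$. Let the marks be $\pm\epsilon$ with equal probabilities, where $\epsilon=c_2M^{-\beta}=c_2e_\beta$ and $c_2\le c_1$.

Let $\lambda_+$ and $\lambda_-$ be the two possible intensities in a cell. The Bayes error for the sign is at least one quarter of the squared Hellinger affinity, namely
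$$\tfrac14\exp\Big\{-\int(\lambda_+^{1/2}-\lambda_-^{1/2})^2\Big\}\ge\tfrac14\exp(-C\epsilon^2l/M)=\tfrac14l^{-Cc_2^2}.$$
Given their positions, the cells are independent. Therefore any rule identifies all the signs in $\mathcal I$ with probability at most $\exp(-Ml^{-Cc_2^2}/40)+o(1)$. This tends to 0 if $c_2$ is small.

A band that covers $\mu$ and has width less than $2\epsilon$ identifies every sign. Hence an honest band has width at least $2\epsilon$ with probability at least $\alpha-o(1)$.

*Step 3: Hidden spikes.* The bound $cl^{-\rho}$ will follow from the next lemma.

**Lemma A.2.** Fix an even integer $q\ge2$. Suppose that $M\to\infty$ and that $d=d(l)>0$ satisfies

1. $d\le M^{-s}$;
2. $d\le M^{1/(q-2)-\beta}$, if $q>2$;
3. $(d^2l/M)^q\le M/T$;
4. $M^{-\beta}=o(d)$ and $d^2l\le M$.

Then the expected width in Theorem 4.3 is at least $cd$ under some 1-dependent member of $\mathcal P_\beta$.

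*Proof.* Put $\epsilon=c_1M^{-\beta}$ and $\delta=c_3d$. We shall choose first a large constant $A$, and then a small constant $c_3\le\min(1,c_1)$. The constants $C$ below depend on neither. By condition 4, $\epsilon<\delta/2$ for large $l$.

*The two priors.* Let $\pi_1$ give mass $A/(2M)$ to each of $\pm\delta$, and spread its remaining mass uniformly over $[-\epsilon,\epsilon]$. Let $Q$ be the even polynomial of degree at most $q-2$ such that
$$\int_{-1}^1t^kQ(t)\,dt=\frac AM\Big(\frac\delta\epsilon\Big)^k,\qquad k=0,2,\dots,q-2 .$$
The matrix of this linear system is a fixed nonsingular Gram matrix. Thus $Q$ exists, and
$$\sup_{[-1,1]}|Q|\le C(A/M)(\delta/\epsilon)^{q-2}. \tag{A.9}$$
The right side tends to 0 if $q=2$. If $q>2$, it is at most $CA(c_3/c_1)^{q-2}$ by condition 2. We may therefore assume that it is at most $1/4$. For large $l$, the function
$$\frac{1-A/M}{2\epsilon}+\frac1\epsilon Q(\theta/\epsilon),\qquad|\theta|\le\epsilon,$$
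is then a symmetric probability density. Call its law $\pi_0$.

The marks $\pi_0$ give a member of $\mathcal P_\beta$. By condition 1, the marks $\pi_1$ give a member of $\mathcal P_s$. Write $P_0$ and $P_1$ for the corresponding probabilities. The differences $\Delta_k=\int\theta^k\,d(\pi_1-\pi_0)$ vanish for $k<q$. By (A.9),
$$|\Delta_k|\le CA\delta^k/M\qquad(k\ge q). \tag{A.10}$$

*Distance between the laws of the data.* Consider one cell. Let $E_*$ denote expectation under the constant intensity $l\mu_0$, and let $V_1,\dots,V_n$ be the points in the cell, rescaled to $(0,1)$. Because $\int g=0$, the likelihood ratio for mark $\theta$ is
$$R_\theta=\prod_{i=1}^n\{1+\theta g(V_i)/\mu_0\}.$$
Put $\bar R_a=\int R_\theta\,d\pi_a(\theta)$ for $a=0,1$, and $\zeta=(1-\epsilon^2/\mu_0^2)^{-1/2}$. Symmetry of $\pi_0$ gives
$$\bar R_0\ge\int(R_\theta R_{-\theta})^{1/2}\,d\pi_0\ge\zeta^{-n}.$$
The Poisson generating functional gives
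$$E_*(\zeta^nR_\theta R_{\theta'})=\exp\{(\zeta-1)l\mu_0/M+\chi\theta\theta'\},\qquad\chi=\frac{\zeta l\int g^2}{\mu_0M}.$$
By condition 4, we have $(\zeta-1)l\mu_0/M\le C\epsilon^2l/M\le C$ and $\chi\delta^2\le C\delta^2l/M\le C$. Expanding $e^{\chi\theta\theta'}$ and using (A.10), we bound the squared Hellinger distance for one cell:
$$E_*(\bar R_1^{1/2}-\bar R_0^{1/2})^2\le E_*\{\zeta^n(\bar R_1-\bar R_0)^2\}\le C\sum_{k\ge q}\frac{\chi^k\Delta_k^2}{k!}\le\frac{CA^2}{M^2}\Big(\frac{\delta^2l}M\Big)^q.$$

Squared Hellinger distance is subadditive over independent cells. The cell positions, and the data outside the cells, have the same law under $P_0$ and $P_1$. Averaging over positions and using condition 3, we find that the squared Hellinger distance between the two laws of the data is at most $CA^2c_3^{2q}$. Their total variation distance is therefore at most $CAc_3^q$.

*Consequence for the band.* Let $\mathcal A$ be the event that the upper boundary of $\mathcal B$ lies strictly below $\mu_0+\delta$ throughout $\mathcal I$. Under $P_0$, this occurs whenever the band covers and has width less than $\delta/2$. Under $P_1$, it implies either that the band fails to cover or that no cell in $\mathcal I$ has mark $+\delta$. Hence
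$$\alpha-P_0(\text{width}\ge\delta/2)\le P_0(\mathcal A)\le1-\alpha+e^{-A/20}+CAc_3^q+o(1).$$
Since $\alpha>1/2$, taking $A$ large and then $c_3$ small gives $P_0(\text{width}\ge\delta/2)\ge\alpha-1/2$ for large $l$. ∎

*Step 4: Choice of parameters.* If $\tau\le1/(2s+1)$, then $\rho_1\le s/(2s+1)$, and so $\rho=s/(2s+1)$. The lemma applies with $q=2$, $M=l^{1/(2s+1)}$, and $d=M^{-s}=l^{-\rho}$.

If $\tau>1/(2s+1)$, then also $\tau>1/(2\gamma+1)$. Direct substitution gives
$$\rho_1>\frac s{2s+1},\qquad\rho_2>\frac\gamma{2\gamma+1}\ge\frac s{2s+1}. \tag{A.11}$$
We apply the lemma twice.

First take $q=p$, $d=l^{-\rho_1}$, and $M=d^{-1/s}$. Conditions 1 and 3 hold with equality. Condition 2 holds because, when $p>2$, minimality of $p$ gives $\beta-1/(p-2)<s$. Condition 4 follows from $s<\beta$ and (A.11).

Next take $q=p+2$, $d=l^{-\rho_2}$, and $M=d^{-1/\gamma}$. Conditions 2 and 3 hold with equality, and condition 1 holds because $\gamma\ge s$. Condition 4 follows from $\gamma<\beta$ and (A.11).

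Together with Step 2, these choices give the lower bound $c\max(l^{-\rho_1},l^{-\rho_2},e_\beta)$. This is at least $c\max(l^{-\rho},e_\beta)$. ∎

### A.5 Proof of Corollary 4.4

The relation $W=l^{-\rho+o(1)}$ follows from the three theorems. Part (a) was verified in Step 4 of Section A.4.

Putting $v=\beta/(2\beta+1)$ in the first two inequalities of (A.6) shows that $\min(\rho_1,\rho_2)\ge\beta/(2\beta+1)$ if and only if $\tau\ge\tau^*$. Part (b) now follows from (9) and Theorem 4.3.

For (c), minimality of $p$ gives $(p+1)(\beta-s)\le1+3(\beta-s)$. Also, $p\beta-1\ge ps$ and $1/p\le\beta-s$. Both terms of the maximum in (7) are therefore at most $\{1+3(\beta-s)\}/s$, and so
$$\tau^*\le\frac{3\beta+1-2s}{s(2\beta+1)}<\frac3{2s}.$$
The first claim follows from Theorem 4.2. For the second, note that $p=2$ when $\beta\ge s+1/2$, so that $\tau^*\to3/(2s)$ as $\beta\to\infty$, and apply (b). ∎

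## REFERENCES

Armstrong, T. B., Kolesár, M., and Plagborg-Møller, M. (2022), "Robust Empirical Bayes Confidence Intervals," *Econometrica*, 90, 2567–2602.

Bull, A. D. (2012), "Honest Adaptive Confidence Bands and Self-Similar Functions," *Electronic Journal of Statistics*, 6, 1490–1516.

Cai, T. T., and Low, M. G. (2011), "Testing Composite Hypotheses, Hermite Polynomials and Optimal Estimation of a Nonsmooth Functional," *The Annals of Statistics*, 39, 1012–1041.

Cai, T. T., Low, M., and Ma, Z. (2014), "Adaptive Confidence Bands for Nonparametric Regression Functions," *Journal of the American Statistical Association*, 109, 1054–1070.

Carpentier, A. (2013), "Honest and Adaptive Confidence Sets in $L_p$," *Electronic Journal of Statistics*, 7, 2875–2923.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2014), "Anti-Concentration and Honest, Adaptive Confidence Bands," *The Annals of Statistics*, 42, 1787–1818.

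Cowling, A., Hall, P., and Phillips, M. J. (1996), "Bootstrap Confidence Regions for the Intensity of a Poisson Point Process," *Journal of the American Statistical Association*, 91, 1516–1524.

Daubechies, I. (1992), *Ten Lectures on Wavelets*, Philadelphia: SIAM.

Diggle, P. (1985), "A Kernel Method for Smoothing Point Process Data," *Applied Statistics*, 34, 138–147.

Diggle, P., and Marron, J. S. (1988), "Equivalence of Smoothing Parameter Selectors in Density and Intensity Estimation," *Journal of the American Statistical Association*, 83, 793–800.

Dümbgen, L. (2003), "Optimal Confidence Bands for Shape-Restricted Curves," *Bernoulli*, 9, 423–449.

Genovese, C., and Wasserman, L. (2008), "Adaptive Confidence Bands," *The Annals of Statistics*, 36, 875–905.

Giné, E., and Nickl, R. (2010), "Confidence Bands in Density Estimation," *The Annals of Statistics*, 38, 1122–1170.

Golovkine, S., Klutchnikoff, N., and Patilea, V. (2022), "Learning the Smoothness of Noisy Curves With Application to Online Curve Estimation," *Electronic Journal of Statistics*, 16, 1485–1560.

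Hall, P., and Horowitz, J. (2013), "A Simple Bootstrap Method for Constructing Nonparametric Confidence Bands for Functions," *The Annals of Statistics*, 41, 1892–1921.

Hoffmann, M., and Nickl, R. (2011), "On Adaptive Inference and Confidence Bands," *The Annals of Statistics*, 39, 2383–2409.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999), "On Estimation of the $L_r$ Norm of a Regression Function," *Probability Theory and Related Fields*, 113, 221–253.

Low, M. G. (1997), "On Nonparametric Confidence Intervals," *The Annals of Statistics*, 25, 2547–2554.

Patschkowski, T., and Rohde, A. (2019), "Locally Adaptive Confidence Bands," *The Annals of Statistics*, 47, 349–381.

Picard, D., and Tribouley, K. (2000), "Adaptive Confidence Interval for Pointwise Curve Estimation," *The Annals of Statistics*, 28, 298–335.

Reynaud-Bouret, P. (2003), "Adaptive Estimation of the Intensity of Inhomogeneous Poisson Processes via Concentration Inequalities," *Probability Theory and Related Fields*, 126, 103–153.

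Robins, J., and van der Vaart, A. (2006), "Adaptive Nonparametric Confidence Sets," *The Annals of Statistics*, 34, 229–253.

Vovk, V., Gammerman, A., and Shafer, G. (2005), *Algorithmic Learning in a Random World*, New York: Springer.

Wahba, G. (1983), "Bayesian Confidence Intervals for the Cross-Validated Smoothing Spline," *Journal of the Royal Statistical Society*, Ser. B, 45, 133–150.
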